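# Buying Cheap is Expensive: A Proof by Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unit-demand pricing with unlimited supply in the min-buying model, where each consumer from a set $\mathcal C$ buys the cheapest product she can afford. Briest and Krysta proved that, with or without a price ladder, the optimal revenue cannot be approximated within $O(\log^\varepsilon|\mathcal C|)$ for some $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. We give a short proof of this theorem whose only external ingredient is the basic PCP theorem for 3SAT. Bounded-degree graphs, Ramanujan graphs and random walks are all replaced by one observation: the textbook graph of a 3CNF formula comes with a 6-coloring.

With additional work and a theorem of Chan, the same reduction excludes the ratio $O(\log^\varepsilon|\mathcal C|)$ for every constant $\varepsilon<1$, assuming only $\mathrm P\ne\mathrm{NP}$. Both results carry over to rank-buying when rankings need not be consistent with budgets.

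## 1 Introduction

A seller who knows what her potential customers are willing to pay still has to turn this knowledge into prices. A low price attracts consumers with small budgets, but it also diverts consumers who would have paid more for another product. Rusmevichientong, Van Roy and Glynn [16] formalized this trade-off as *non-parametric multi-product pricing*. Every consumer has a budget for each product and buys at most one product. In the *min-buying* model she takes the cheapest one she can afford, and in the *rank-buying* model the affordable one she ranks highest. The seller may also be bound by a *price ladder*, which prescribes the order of the prices.

Aggarwal, Feder, Motwani and Zhu [1] showed that the best uniform price is an $O(\log|\mathcal C|)$-approximation. The main theorem of Briest and Krysta [5, Theorem 2.1] says that for min-buying this is optimal up to the exponent of the logarithm, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Their proof rests on the hardness of independent set in graphs of logarithmic degree, which takes considerable machinery to establish. Our main contribution is a proof of the same theorem that does not need this step.

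### 1.1 Related Work

Briest and Krysta [5] start from a gap version of independent set in graphs of constant degree. They amplify the gap with the derandomized graph products of Alon, Feige, Wigderson and Zuckerman [2], which use walks in Ramanujan graphs. They then prune the product, bound its degree in terms of its size, and encode it as a pricing instance.

Later proofs reach larger exponents with further tools. Chalermsook, Chuzhoy, Kannan and Khanna [6], building on Trevisan's bounded-degree hardness [17], obtain the factor $\log^{1-\varepsilon}(|\mathcal C|+|\mathcal P|)$, where $\mathcal P$ is the set of products, unless NP has quasi-polynomial time algorithms. Chalermsook, Laekhanukit and Nanongkai [7] give an alternative proof through graph products and a variant of induced matchings, under a randomized quasi-polynomial assumption. In [8] they combine a specially assembled PCP with dispersers to obtain nearly tight bounds in other parameters under the Exponential Time Hypothesis.

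These three papers treat *uniform budgets*, where all non-zero budgets of a consumer are equal. In that respect their results are stronger than those of [5] and ours. With a price ladder, however, the uniform-budget problem is solvable in polynomial time [16], so their instances do not give the price ladder case.

### 1.2 Preliminaries

**Definition 1 (Unit-Demand Pricing).** An instance consists of products $\mathcal P$ in unlimited supply, consumers $\mathcal C$, and budgets $b(c,e)\ge0$ for $c\in\mathcal C$ and $e\in\mathcal P$. Under prices $p:\mathcal P\to\mathbb R_{\ge0}$, consumer $c$ can *afford* $e$ if $p(e)\le b(c,e)$. She buys one affordable product if there is any. The goal is to maximize the *revenue*, the sum of all payments.

- In UDP-MIN-NPL she buys a cheapest affordable product.
- In UDP-RANK-NPL she also has a ranking of $\mathcal P$ and buys the first affordable product in it.

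In UDP-MIN-PL and UDP-RANK-PL the prices must obey a given *price ladder* $p(e_1)\le\dots\le p(e_{|\mathcal P|})$.

Consumers are listed individually, so identical consumers count separately towards $|\mathcal C|$ and the input size. Approximation algorithms are deterministic and run in polynomial time. Logarithms are binary unless a base is shown.

We write $\alpha(G)$ for the maximum size of an independent set in a graph $G$. A *$q$-colored graph* is a graph given together with a proper coloring $\chi$ by the colors $1,\dots,q$. If it has $N$ vertices, its largest color class shows that $\alpha(G)\ge N/q$. For a 3CNF formula $\varphi$, let $\mathrm{sat}(\varphi)$ be the maximum number of simultaneously satisfiable clauses. Every clause has three positions, and literals may repeat.

### 1.3 Contributions

*Min-Buying:* Theorem 2.1 is the theorem of Briest and Krysta, with the same complexity assumption and for both variants. We derive it from the PCP theorem by two elementary lemmas. We do not revisit the separate results of [5] on max-buying or on hardness in parameters other than $|\mathcal C|$.

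*Techniques:* The pricing reduction of [5] uses the degree bound only to obtain a coloring with few colors. Small degree is destroyed by ordinary graph products, which is why derandomized products enter. A coloring survives them, since a tuple can be colored by the tuple of its colors. Moreover, Karp's graph of a 3CNF formula [14] is properly colored by the position and sign of each literal, however large its degree is. So we can take an ordinary $\Theta(\log\log n)$-fold product of that graph. Its size $n^{O(\log\log n)}$ is what the complexity assumption permits.

The encoding by geometrically growing budgets in Lemma 2.2 is due to Briest and Krysta. We simplify its parameters and analyze arbitrary prices directly, with no normalization step. Gap amplification by graph products is classical [13]. What we add is the observation that a coloring can be carried from the formula to the pricing instance, so that degrees never have to be controlled.

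*The Optimal Exponent:* Theorem 2.2 excludes every constant exponent below 1, assuming $\mathrm P\neq\mathrm{NP}$. We are not aware of an earlier proof under this assumption, or of one for the price ladder case. It uses a theorem of Chan [9] and is not needed for Theorem 2.1.

| Source | Excluded exponent of $\log\lvert\mathcal C\rvert$ | Unless NP is contained in | Variants |
|---|---|---|---|
| [5] | some $\varepsilon>0$ | $\mathrm{DTIME}(n^{O(\log\log n)})$ | PL, NPL |
| [6] | every $\varepsilon<1$ | $\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ | NPL, uniform budgets |
| [7] | every $\varepsilon<1$ | $\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$ | NPL, uniform budgets |
| Theorem 2.1 | some $\varepsilon>0$ | $\mathrm{DTIME}(n^{O(\log\log n)})$ | PL, NPL |
| Theorem 2.2 | every $\varepsilon<1$ | P | PL, NPL |

*Figure 1: Lower bounds for min-buying with unlimited supply.*

*Outline:* Section 2.1 contains the entire proof of the main theorem. Section 2.2 proves the stronger bound, using two lemmas from Appendix A. Section 3 treats rank-buying, and Section 4 lists open problems.

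## 2 Min-Buying

### 2.1 Hardness of Approximation

The only result we use without proof is the PCP theorem in its standard form.

**Proposition 2.1 ([3, 4]).** *There is a rational constant $0<\rho<1$ such that, given a 3CNF formula $\varphi$ with $m$ clauses, it is NP-hard to distinguish $\mathrm{sat}(\varphi)=m$ from $\mathrm{sat}(\varphi)\le\rho m$.*

The first lemma turns formulas into colored graphs, and the second turns colored graphs into pricing instances.

**Lemma 2.1.** *Given a 3CNF formula $\varphi$ with $m$ clauses and an integer $k\ge1$, one can construct, in time polynomial in $(3m)^k$, a $6^k$-colored graph with $(3m)^k$ vertices and independence number $\mathrm{sat}(\varphi)^k$.*

*Proof.* Let $G$ have a vertex for each of the $3m$ occurrences of literals in $\varphi$. Join two occurrences if they lie in the same clause or are negations of each other. Choosing one true occurrence from each clause satisfied by an assignment gives an independent set. Conversely, the occurrences in an independent set lie in distinct clauses and can be made true simultaneously. Hence $\alpha(G)=\mathrm{sat}(\varphi)$.

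Color each occurrence by its position in its clause and its sign. Adjacent occurrences differ in position or in sign, so this is a proper 6-coloring.

Let $G^k$ be the graph on $k$-tuples of vertices of $G$ in which two tuples are adjacent if they are adjacent in some coordinate. Coloring each tuple by its tuple of colors is a proper $6^k$-coloring. A set of tuples is independent exactly when all its $k$ projections are independent, and it is contained in the product of these projections. Thus $\alpha(G^k)=\alpha(G)^k$. ∎

**Lemma 2.2.** *Let $G$ be a $q$-colored graph with $N$ vertices, and let $M=Nq^q$. In time polynomial in $M$ one can construct a min-buying instance with at most $M$ consumers, and a price ladder, such that*

*(a) some prices obeying the ladder earn at least $M\alpha(G)$;*

*(b) all prices, whether or not they obey the ladder, earn at most $4M\alpha(G)$.*

*Proof.* Number the vertices $1,\dots,N$ in order of non-decreasing color.

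**Products / Price Ladder Constraint:** The products are the vertices, and the ladder is $p(1)\le\dots\le p(N)$. Define thresholds
$$t_v=(N+v)\,q^{\chi(v)}.$$
These are strictly increasing positive integers. Since adjacent vertices have different colors,
$$t_u\le t_v/q\qquad\text{whenever $u<v$ are adjacent.}\tag{1}$$

**Consumers:** For each $v$ there is a group $\mathcal C_v$ of $q^{q-\chi(v)}$ identical consumers. They have budget $t_v$ for $v$, budget $t_u$ for each neighbor $u<v$, and budget $0$ for all other products. There are at most $M$ consumers in total. As $|\mathcal C_v|\,t_v=(N+v)q^q$, we have
$$M\le|\mathcal C_v|\,t_v\le2M.\tag{2}$$

**Completeness:** Let $I$ be a maximum independent set. Put $p(v)=t_v$ for $v\in I$ and $p(v)=t_v+1$ otherwise. These prices obey the ladder. For $v\in I$, the only product that the consumers in $\mathcal C_v$ can afford is $v$. By (2) the revenue is at least $M|I|$.

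**Soundness:** Fix any prices $p$. Let $I$ be the set of those $v$ for which each consumer in $\mathcal C_v$ pays more than $t_v/q$. By (1), such a consumer must be buying $v$ itself, so $p(v)\le t_v$ for all $v\in I$.

The set $I$ is independent. Indeed, if $u<v$ were adjacent members of $I$, the consumers in $\mathcal C_v$ could afford $u$, and they would pay at most $p(u)\le t_u\le t_v/q$.

By (2), group $\mathcal C_v$ pays at most $2M$ if $v\in I$, and at most $2M/q$ otherwise. The revenue is therefore at most $2M(|I|+N/q)\le4M\alpha(G)$. ∎

**Theorem 2.1 (Briest and Krysta [5]).** *There is a constant $\varepsilon>0$ such that neither UDP-MIN-PL nor UDP-MIN-NPL with unlimited supply has an $O(\log^\varepsilon|\mathcal C|)$-approximation algorithm, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*Proof.* Put $\gamma=\log_6(1/\rho)$ and $\varepsilon=\gamma/3$, and suppose that either problem has such an algorithm. Let $\varphi$ be a formula as in Proposition 2.1, where we may assume that $m$ is large. Choose $k$ so that $q=6^k$ satisfies $(\log m)/6<q\le\log m$. Apply Lemma 2.1 and then Lemma 2.2. Here
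$$M=(3m)^kq^q=m^{O(\log\log m)},$$
so constructing the instance and running the algorithm takes time $m^{O(\log\log m)}$.

Since $\log|\mathcal C|\le\log M=O(q^2)$, the approximation ratio is $O(q^{2\gamma/3})$. For large $m$ this is smaller than $q^\gamma/4=\rho^{-k}/4$.

If $\mathrm{sat}(\varphi)=m$, the optimum is at least $Mm^k$ by (a), so the algorithm earns more than $4M(\rho m)^k$. If $\mathrm{sat}(\varphi)\le\rho m$, it earns at most $4M(\rho m)^k$ by (b). We have decided an NP-hard problem in time $m^{O(\log\log m)}$. ∎

### 2.2 The Optimal Exponent

Lemma 2.2 gives more when it is applied to better graphs. Write $\bar\alpha(G)=\alpha(G)/|V(G)|$. The next two lemmas are proved in Appendix A. The first provides a small substitute for $G^k$. The second, a consequence of Chan's theorem, provides a gap almost as large as the number of colors.

**Lemma 2.3.** *Let $G$ be an $s$-colored graph with $n$ vertices. Let $k\ge1$, $q=s^k$ and $h=2kq$. In time polynomial in $n$ and $h^k$ one can construct a $q$-colored graph $H$ with*
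$$\tfrac12\,\bar\alpha(G)^k\le\bar\alpha(H)\le\tfrac32\,\bar\alpha(G)^k.$$

**Lemma 2.4.** *For every $0<\varepsilon<1$ there are constants $s\ge2$ and $\gamma>\varepsilon$, with $s$ and $s^\gamma$ integers, such that the following is NP-hard: given an $s$-colored graph $G$ and a rational $\beta>0$, distinguish $\alpha(G)\ge\beta$ from $\alpha(G)\le\beta/s^\gamma$.*

**Theorem 2.2.** *Let $0<\varepsilon<1$ be any constant. Neither UDP-MIN-PL nor UDP-MIN-NPL with unlimited supply has an $O(\log^\varepsilon|\mathcal C|)$-approximation algorithm, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Take $s$, $\gamma$ and an instance $(G,\beta)$ from Lemma 2.4. We may assume that the number $n$ of vertices is large. Let $k$ be the largest integer for which $q=s^k$ satisfies $q^q\le n$. Then $q\le\log n$ and $k\le\log\log n$. By maximality $(sq)^{sq}>n$, so $\log n=O(q\log q)$.

Apply Lemma 2.3 to obtain a graph $H$ with $N$ vertices, and apply Lemma 2.2 to $H$. Since $h^k=2^{O((\log\log n)^2)}=n^{o(1)}$, both $M=Nq^q$ and the running time are polynomial in $n$.

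Put $B=MN(\beta/n)^k$. If $\alpha(G)\ge\beta$, the optimal revenue is at least $B/2$. If $\alpha(G)\le\beta/s^\gamma$, it is at most $6B/q^\gamma$. An algorithm with ratio
$$O(\log^\varepsilon|\mathcal C|)=O((q\log q)^\varepsilon)=o(q^\gamma)$$
thus earns more than $6B/q^\gamma$ exactly in the first case. ∎

A uniform price obeys every ladder. By [1], the theorem therefore cannot be extended to $\varepsilon=1$ for either variant, unless $\mathrm P=\mathrm{NP}$.

## 3 Rank-Buying

Briest and Krysta noted that their lower bound extends to rank-buying if budgets may be *non-consistent*, meaning that a consumer may prefer a product for which her budget is smaller. The same holds here.

**Theorem 3.1.** *With non-consistent budgets allowed, Theorems 2.1 and 2.2 also hold for UDP-RANK-PL and UDP-RANK-NPL, under their respective complexity assumptions.*

*Proof.* In Lemma 2.2 give every consumer the ranking $1,2,\dots,N$. The min-buying rule was used only to exclude adjacent vertices $u<v$ in the set $I$ of the soundness argument. For such a pair, the consumers in $\mathcal C_v$ would buy $v$ although they can afford the higher-ranked product $u$. This is again impossible, so the lemma and both theorems remain valid. ∎

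## 4 Conclusions and Open Problems

The hardness of min-buying needs graphs with a known coloring by few colors, and such graphs come directly from 3CNF formulas. Two questions are left open by our argument. The first is whether a ratio of $o(\log|\mathcal C|)$ is achievable in polynomial time. The second is whether there is an equally short hardness proof for uniform budgets without a price ladder. Our soundness argument depends on non-uniform budgets to identify the product that a high-paying consumer buys.

## A Independent sets in colored graphs

Nothing in this appendix is needed for Theorem 2.1.

The proof of Lemma 2.3 uses the pairwise independent sampling of Chor and Goldreich [10]. We draw one small sample of vertices and take all $k$ coordinates from it. This way of saving randomness is familiar from pseudorandom generators such as [15].

*Proof of Lemma 2.3.* Let $V(G)=\{0,\dots,n-1\}$ and $T=h^2$. By Bertrand's postulate [11] there is a prime $Q$ with $nT\le Q\le2nT$, which we find by trial division. Identify $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$, and let $\pi:\mathbb Z_Q\to V(G)$ be reduction modulo $n$.

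The vertices of $H$ are the $Q^2T^k$ tuples
$$(x,y,i_1,\dots,i_k)\in\mathbb Z_Q^2\times\{1,\dots,T\}^k.$$
The *$j$-th label* of such a tuple is $\pi(x+i_jy)$. Two tuples are adjacent if, for some $j$, their $j$-th labels are adjacent in $G$. The colors of the $k$ labels give a proper $q$-coloring.

For $A_1,\dots,A_k\subseteq V(G)$, let $D(A_1,\dots,A_k)$ be the fraction of tuples whose $j$-th label lies in $A_j$ for every $j$. A set of tuples is independent exactly when, for each $j$, its $j$-th labels form an independent set. Hence $\bar\alpha(H)$ is the maximum of $D$ over independent sets $A_1,\dots,A_k$.

Fix such sets and put $\mu_j=|A_j|/n$. Let $f_j(x,y)$ be the fraction of $i\in\{1,\dots,T\}$ with $\pi(x+iy)\in A_j$. For uniformly random $(x,y)$ we have $D=\mathbb E\prod_jf_j$.

The $T$ points $x+iy$ are uniform and pairwise independent, so $\mathrm{Var}\,f_j\le1/(4T)$. Each vertex of $G$ has $\lfloor Q/n\rfloor$ or $\lceil Q/n\rceil$ preimages under $\pi$, so $|\mathbb Ef_j-\mu_j|\le n/Q\le1/T$. As $h\ge2$, this gives
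$$\mathbb E|f_j-\mu_j|\le\frac1{2h}+\frac1{h^2}\le\frac1h.$$
All $f_j$ and $\mu_j$ lie in $[0,1]$. Replacing one factor at a time, we obtain
$$\Big|D-\prod_j\mu_j\Big|\le\sum_j\mathbb E|f_j-\mu_j|\le\frac kh=\frac1{2q}.$$
Maximizing over the sets $A_j$ yields $|\bar\alpha(H)-\bar\alpha(G)^k|\le1/(2q)$. The lemma follows because $\bar\alpha(G)^k\ge s^{-k}=1/q$. ∎

An *$r$-CSP* is a list of constraints, each on an ordered $r$-tuple of variables. Its *value* is the largest fraction of constraints satisfied by one assignment. Constraints may repeat. Weights on constraints can be rounded to multiplicities with an arbitrarily small constant change in the value.

**Theorem A.1 (Chan [9]).** *Let $r\ge3$ and let $\Gamma$ be a finite abelian group. Let $K$ be a proper subgroup of $\Gamma^r$ such that any two coordinates of a uniformly random element of $K$ are uniformly distributed on $\Gamma^2$. Consider $r$-CSPs over $\Gamma$ in which every constraint requires its tuple of variables to lie in a given coset of $K$. For every sufficiently small constant $\eta>0$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $|K|/|\Gamma|^r+\eta$.*

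To derive Lemma 2.4 we use the graph of Feige et al. [12], keeping only the conflicts between equal positions.

*Proof of Lemma 2.4.* Choose an integer $r\ge4$ with $\gamma:=1-3/r>\varepsilon$, and a prime $R\ge4r^r$. Put $s=R^r$, so that $s^\gamma=R^{r-3}$. The subgroup
$$K=\{(x+y,\,x+2y,\,\dots,\,x+ry):x,y\in\mathbb Z_R\}$$
has $R^2$ elements and satisfies the hypothesis of Theorem A.1. So, for an $r$-CSP over $\mathbb Z_R$ with $m$ constraints and value $\nu$, it is NP-hard to distinguish $\nu\ge1/2$ from $\nu\le2R^{2-r}$.

Let $G$ have a vertex for each pair consisting of a listed constraint and a satisfying assignment to its variables. Join two vertices if, in some position, they have the same variable and give it different values. Coloring each vertex by its list of $r$ values is a proper $s$-coloring. We claim that
$$\nu m\le\alpha(G)\le r^r\nu m.\tag{3}$$

The restrictions of an optimal assignment to the constraints it satisfies form an independent set. This proves the first inequality.

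For the second, let $I$ be an independent set. It contains at most one vertex per constraint. For each position $i$ there is an assignment $z_i$ to all variables that agrees with every vertex of $I$ on that vertex's $i$-th variable. Let each variable independently choose a uniformly random $i\in\{1,\dots,r\}$ and take its value from $z_i$. For a fixed vertex of $I$, each of its at most $r$ distinct variables receives the value that the vertex prescribes with probability at least $1/r$. Its constraint is thus satisfied with probability at least $r^{-r}$. Taking expectations gives $\nu m\ge r^{-r}|I|$, which proves (3).

Put $\beta=m/2$. If $\nu\ge1/2$, then $\alpha(G)\ge\beta$. If $\nu\le2R^{2-r}$, then
$$\alpha(G)\le4r^rR^{2-r}\beta\le\beta/R^{r-3}=\beta/s^\gamma.\qquad∎$$
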